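# Mining Boolean Queries with Non-uniform Randomization Factors: The Exact Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey can protect its respondents by randomizing each attribute separately, with more noise on the more sensitive attributes. Xia, Yang, Chi and Muntz showed how to estimate itemset supports from such data, and that less noise never increases the variance of their estimator. This leaves open how many records the best estimator needs, particularly for queries built from many itemsets.

We determine the exponent of this sample size for every family of Boolean queries that are not all constant. We assume that the flip probabilities are known, that each is either zero or bounded away from zero, and that the two flip probabilities of an item have a sum bounded below one. If the family has unbounded sensitivity to the possible flips, no sample size suffices for the whole family. Otherwise, accuracy $\delta$ takes $\delta^{-2\max\{1,\,1/\mu^*-1\}+o(1)}$ records. Here $\mu^*$ is the limiting least probability that a petal survives randomization, over arbitrarily large sunflowers in the family. The unbiased estimator has the optimal rate when $\mu^*>1/2$ and unbounded variance when $\mu^*<1/2$.

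## 1 Motivation

In the randomization approach to privacy preserving data mining, each person perturbs a record before releasing it. The miner must then recover statistics of the original population. Xia, Yang, Chi and Muntz [20] let every item have its own randomization factors and gave an unbiased support estimator, RE. They asked whether non-uniform factors bring a real benefit, and how the factors should be selected. Their variance comparison answers the first question for RE on a single itemset. They left the second open.

A miner rarely stops at single itemsets. The coverage of a rule set, or the output of a rule-based classifier, can depend on arbitrarily many items. For such queries, unbiased estimation may have enormous variance even when accurate estimation is possible. To compare choices of factors, we need the cost of the best estimator.

We show that one obstruction determines the exponent of this cost. Suppose that fixing some items turns the query into the question "is at least one of these disjoint patterns present?" We call this a *sunflower*, and the patterns its *petals*. The exponent depends only on how likely a petal is to survive randomization, among the petals that can be repeated arbitrarily often.

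Our contributions, under the assumptions stated in the abstract, are:

1) We find the exact sample exponent of every family of Boolean queries (Theorem 1). The queries need not be monotone or have short descriptions.

2) We prove a structure theorem for functions on $n$ elements with bounded sensitivity to deletions (Theorem 2). They can be evaluated with $n^{o(1)}$ tests, each of which reads one element or searches a list of permitted petals.

3) For finitely many privacy classes, we show that the factors attaining a given exponent are described by finitely many linear inequalities in their logarithms (Corollary 1).

Section 2 reviews earlier work, and Section 3 defines the problem and states the main theorem. Section 4 extends RE to arbitrary queries. Section 5 proves the structure theorem. Section 6 constructs the estimator and proves the lower bounds. Section 7 considers the choice of factors, and Section 8 concludes.

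## 2 Related Work

MASK [19] uses a single randomization factor, and EMASK [2] uses different factors for the values 0 and 1. The estimator of [20] allows factors to depend on both item and value. This includes one-sided randomization, which goes back to Mangat [15] and is optimal for a bit with only one sensitive value [1]. Amorino and Gloter [3] give minimax rates for joint moments and densities under componentwise privacy.

The closest work is on population recovery [7], which amounts to estimating the probability of one conjunction. Moitra and Saks [16] obtained polynomial sample size under erasures. Polyanskiy, Suresh and Wu [18] found the exact exponent $2\max\{1,1/\mu-1\}$ when each bit survives with probability $\mu$; see also De, O'Donnell and Servedio [6]. Our theorem shows that their problem, with the right value of $\mu$, governs every family of bounded sensitivity. We use their lower bound. Our final extrapolation step follows the complex-analytic method of [16, 18], and extrapolation in the noise level also underlies SIMEX [5].

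Functions of low sensitivity are studied in [9, 10, 11, 13]. Proposition 1(a) is a version of the pointwise stability in [9], and Proposition 1(c) is analogous to the small-block bound in [13]. Huang's degree bound [11] does not apply here: OR has sensitivity one under deletions, but unbounded degree. Knop, Lovett, McGuire and Yuan [14] bound one-sided certificates in terms of polynomial sparsity, which we do not assume. Our certificate argument is inspired by Bourgain's theorem [8] and the theory of global functions [12]. Our evaluation procedure adapts Clarkson's reweighting algorithm [4].

## 3 Problem Definition

A record is a vector $x\in\{0,1\}^\Omega$ over a finite set of items. We write $x^A$ for $x$ with the items in $A$ flipped.

**Definition 1** *Randomization keeps the value $v$ of item $i$ with probability $p_i(v)$ and flips it otherwise, independently across items and records. The numbers $p_i(0),p_i(1)$ are its* **randomization factors**. *The item is* **one-sided** *if exactly one factor is below 1, and* **two-sided** *if both are. It is* **movable** *at $x$ if $p_i(x_i)<1$.* □

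A *query* is a function $f:\{0,1\}^\Omega\to\{0,1\}$ together with known factors. Queries in a family $\mathcal F$ may have different item sets and factors. We assume throughout that a single constant $c>0$ satisfies

$$\lambda_i:=p_i(0)+p_i(1)-1\ge c,\qquad p_i(v)=1\ \text{ or }\ p_i(v)\le 1-c. \tag{1}$$

This holds for any finite menu of factors with $\lambda_i>0$.

The miner sees randomized versions of independent records from an unknown distribution. Let $N(\mathcal F,\delta)$ be the least sample size with the following property: for each $f\in\mathcal F$, some estimator is within $\delta$ of $\mathbb E f(x)$ with probability at least $2/3$, under every distribution.

**Definition 2** *The* **sensitivity** *of $f$ is the maximum, over $x$, of the number of items $i$ movable at $x$ with $f(x^{\{i\}})\ne f(x)$.* □

**Definition 3** *A* **sunflower** *of $f$ consists of a record $x$ and disjoint nonempty sets $B_1,\dots,B_m$ of items movable at $x$, called* **petals**, *such that for all $A\subseteq\bigcup_jB_j$,*

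$$f(x^A)\ne f(x)\iff A\text{ meets every petal}.$$

*The* **survival probability** *of $B_j$ is $\prod_{i\in B_j}p_i(x_i)$.* □

For each $m$-petal sunflower of a query in $\mathcal F$, take the largest survival probability of its petals. Let $\mu_m$ be the infimum of these values, or 1 if there is no such sunflower. A petal can be dropped by flipping one of its items, so $\mu_m$ is nondecreasing. Put

$$\mu^*=\lim_{m\to\infty}\mu_m.$$

We ask three questions:

- How does $N(\mathcal F,\delta)$ grow as $\delta\to0$?
- When is unbiased estimation good enough?
- Which factors attain a prescribed growth rate?

**Theorem 1.** *Let $\mathcal F$ satisfy (1) and contain a nonconstant query.*

*(a) If its sensitivities are unbounded, then $N(\mathcal F,\delta)=\infty$ for every $\delta<1/2$.*

*(b) If its sensitivities are bounded, then $\mu^*>0$ and*

$$\lim_{\delta\to0}\frac{\ln N(\mathcal F,\delta)}{\ln(1/\delta)}=2\max\Big\{1,\ \frac1{\mu^*}-1\Big\}.$$

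*(c) In case (b), if $\mu^*>1/2$, the unbiased estimator of Section 4 is uniformly bounded and $N(\mathcal F,\delta)=\Theta(\delta^{-2})$. If $\mu^*<1/2$, its variance is unbounded over the family.*

In case (b), let $r\ge1$ be an integer bound on the sensitivities. Flipping one item in each of the other petals makes every item of a given petal sensitive. Petals therefore have at most $r$ items, and $\mu^*\ge c^r$.

## 4 Extending RE to Arbitrary Queries

Randomizing item $i$ is equivalent to keeping it with probability $\lambda_i$ and otherwise redrawing it from the distribution

$$\sigma_i(v)=\frac{1-p_i(1-v)}{1-\lambda_i}.$$

If $\lambda_i=1$, take any $\sigma_i$. Let $\Pi_i$ be the projection that averages a function over item $i$ under $\sigma_i$.

Fix a parameter $\mu\in(0,1)$ and put $a_i=\ln\lambda_i/\ln\mu$. For complex $z\notin[1,\infty)$, define

$$T_z=\prod_i\big[\Pi_i+(1-z)^{a_i}(\mathrm{Id}-\Pi_i)\big].$$

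Then $T_0$ is the identity and $T_{1-\mu}$ is the actual randomization. The $\Pi_i$ are commuting projections, so the randomized version $Y$ of $x$ satisfies

$$\mathbb E\,[T_zf(Y)]=T_{1-\mu+\mu z}f(x). \tag{2}$$

In particular, $T_{1-1/\mu}f(Y)$ is an unbiased estimator of $f(x)$. It is the only such function of $Y$, since the randomization operator is invertible. For an itemset, its sum over the records is the RE estimate.

We will show that $T_zf$ is uniformly bounded on compact subsets of the unit disc whenever $\mu<\mu^*$. This requires the structure theorem of the next section.

## 5 The Structure of Queries with Bounded Sensitivity

A function $F$ on the subsets of a finite set $V$ is *$s$-stable* if, for every $E\subseteq V$, at most $s$ elements $i\in E$ satisfy $F(E\setminus\{i\})\ne F(E)$.

In this section, $g:2^V\to\{0,1\}$ is $r$-stable and $n=|V|\ge1$. A set is *small* if it has at most $r$ elements. A set $B$ *upsets* $S$ if $g(S\cup B)\ne g(S)$. We will often use the following fact:

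$$\text{if }P\text{ upsets }S,\text{ then a small subset of }P\text{ upsets }S. \tag{3}$$

Indeed, take a minimal $B\subseteq P$ that upsets $S$. Deleting any element of $B$ from $S\cup B$ changes $g$, so $|B|\le r$.

**Proposition 1** *Let $F$ be $s$-stable, with any range, and let $E\subseteq V$.*

*(a) If $E'$ keeps each element of $E$ independently with probability $\theta>0$, then $\Pr[F(E')=F(E)]\ge\theta^s$.*

*(b) For each $k\ge1$ there is a set $X\subseteq E$ with $|X|\le3sk^{2s+1}$ such that $F(E\setminus A)=F(E\setminus(A\cap X))$ whenever $|A|\le k$.*

*(c) Put $b=3r^{2r+2}$. For any set $Z$ and small sets $B_1,\dots,B_t$, there are at most $b$ indices $j$ whose omission changes $g(Z\cup B_1\cup\dots\cup B_t)$. Hence, for i.i.d. random small sets,*

$$\Pr[B_{t+1}\text{ upsets }Z\cup B_1\cup\dots\cup B_t]\le b/t. \tag{4}$$

**Proposition 2** *For every $\varepsilon>0$ and $E\subseteq V$, there is a set $U\subseteq E$ with $|U|\le C(r,\varepsilon)n^\varepsilon$ such that $g(S)=g(E)$ whenever $U\subseteq S\subseteq E$.*

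Appendices A and B prove these propositions. We call $U$ a *certificate* for $E$.

A *sunflower of $g$* consists of pairwise disjoint sets $Z,B_1,\dots,B_m$, with nonempty petals $B_j$, such that for all $T\subseteq\bigcup_jB_j$,

$$g(Z\cup T)\ne g(Z)\iff T\text{ contains a petal}.$$

Fix a collection of subsets of $V$, called *free* sets, that includes $\emptyset$. Assume that

$$g\text{ has no sunflower with }m\text{ petals, all of them non-free}. \tag{5}$$

Let $w$ be a distribution on small sets and let $t\ge2$ be an integer. Let $H$ consist of the elements that belong to $B\sim w$ with probability at least $t^{-2}$. Then $|H|\le rt^2$. A *piece* is a uniformly random subset of $B\setminus H$, where $B\sim w$. Let $\nu$ be the distribution obtained by drawing a piece and replacing it with $\emptyset$ if it is not free.

**Proposition 3** *Assume (5). Let $S=H\cup A_1\cup\dots\cup A_t$, where the $A_j\sim\nu$ are independent. An independent $B\sim w$ upsets $S$ with probability at most $Ct^{-\kappa}$, where $C,\kappa>0$ depend only on $r$ and $m$.*

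Appendix C gives the proof.

**Theorem 2.** *Let $g$ be $r$-stable and satisfy (5). For every $\varepsilon>0$, a deterministic decision tree of depth at most $C(r,m,\varepsilon)n^\varepsilon$ computes $g(E)$ using two kinds of tests:*

- *Is a given element in $E$?*
- *In a given list of small free sets, which is the first one contained in $E$, if any?*

*Proof.* Apply Proposition 2 with an exponent $\varepsilon'$ to be chosen later. Every $E$ has a certificate with at most $K=O(n^{r\varepsilon'})$ small subsets. Put $\eta=1/(4K)$, and choose $t=O(K^{1/\kappa})$ so that the bound in Proposition 3 is at most $\eta/3$.

Give every small subset of $V$ weight 1. There are at most $(n+1)^r$ of them. The procedure runs in phases. In each phase, let $w$ be the normalized weights and form $H$ and $\nu$ as above.

1. Test every element of $H$. If one is absent from $E$, give weight zero to all sets containing it. The phase *fails*.

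2. Otherwise choose $A_1,\dots,A_t$ in turn. Let $\Phi_j$ be the probability in Proposition 3, conditional on the first $j$ choices. At step $j$, list the sets in the support of $\nu$ that would give $\Phi_j\le(1+1/t)\Phi_{j-1}$. Let $A_j$ be the first listed set contained in $E$. If there is none, give weight zero to all sets containing a listed set. The phase *fails*.

3. If all choices are made, the phase *succeeds*. Record $g(S)$ for $S=H\cup\bigcup_jA_j\subseteq E$. Double the weight of every small set that upsets $S$.

A phase uses at most $rt^2+t$ tests. In a successful phase, $\Phi_t\le e\Phi_0\le\eta$, so the total weight grows by a factor of at most $1+\eta$.

By Markov's inequality, every list in step 2 has $\nu$-mass at least $1/(t+1)\ge t^{-2}$. A list that causes failure does not contain $\emptyset$. The sets containing a member of that list therefore have $w$-mass at least $t^{-2}$. Thus either kind of failure removes at least a $t^{-2}$ fraction of the total weight.

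Stop after $L=\lceil11Kr\ln(n+1)\rceil$ successes and return the majority of the recorded values. The empty set always has weight 1, so the number of failures is at most $t^2(r\ln(n+1)+\eta L)$. The total number of tests is $O(K^{C}\ln(n+1))$, with $C$ depending only on $r$ and $m$. This is $O(n^\varepsilon)$ when $\varepsilon'$ is small enough.

For correctness, let $U$ be the certificate for $E$. If a recorded value $g(S)$ is wrong, then $U$ upsets $S$. By (3), the weight of some small subset of $U$ is doubled. Subsets of $U$ never receive weight zero. If at least $L/2$ recorded values were wrong, we would therefore have

$$2^{L/(2K)}\le(n+1)^re^{L/(4K)}.$$

This contradicts the choice of $L$. ∎

## 6 Bias and Variance of the Optimal Estimator

### 6.1 A bound on the unit disc

The negative answers to list tests may involve arbitrarily many overlapping sets. The next proposition controls their joint probability.

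**Proposition 4** *Let $\mathcal G$ be a family of subsets of a finite set, with $a_i\ge0$ and $a(G):=\sum_{i\in G}a_i\le1$ for every $G\in\mathcal G$. Include each element $i$ in $E$ independently with probability $(1-z)^{a_i}$. Then*

$$h_{\mathcal G}(z)=\Pr[E\text{ contains no member of }\mathcal G]$$

*is a power series on $|z|<1$ with nonnegative coefficients.*

*Proof.* We use induction on the number of elements. If $\mathcal G$ is empty or contains $\emptyset$, the function is constant. Otherwise, differentiating the product measure gives

$$h_{\mathcal G}'(z)=\frac1{1-z}\sum_i a_i\Pr[E\text{ contains a member, but }E\setminus\{i\}\text{ does not}].$$

Order $\mathcal G$ and split each event according to the first member $G$ contained in $E$. Necessarily $i\in G$. Let $\mathcal G_{G,i}$ consist of the sets $G'\setminus G$, over all $G'\in\mathcal G$ that precede $G$ or omit $i$. Given $G\subseteq E$, the event says that $E\setminus G$ contains no member of $\mathcal G_{G,i}$. Hence

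$$h_{\mathcal G}'(z)=\sum_{G\in\mathcal G}\sum_{i\in G}a_i(1-z)^{a(G)-1}h_{\mathcal G_{G,i}}(z).$$

Since $a(G)\le1$, the series $(1-z)^{a(G)-1}$ has nonnegative coefficients. So does $h_{\mathcal G_{G,i}}$, by induction. Finally, $h_{\mathcal G}(0)\ge0$. ∎

**Proposition 5** *Let $\mathcal F$ satisfy (1) and have sensitivity at most $r$. Let $0<\mu<\mu^*$. For every $\rho\in(0,1)$, the values $T_zf(x)$ are bounded uniformly over $f\in\mathcal F$, all records $x$, and $|z|\le\rho$.*

*Proof.* Fix $f$ and $x$. Let $V$ be the set of items movable at $x$, and define $g(E)=f(x^{V\setminus E})$. This function is $r$-stable. Each of its sunflowers gives a sunflower of $f$ with the same petals.

Call a set free if all its items are one-sided and the sum of their $a_i$ is at most 1. A one-sided item of $V$ has $p_i(x_i)=\lambda_i$. A non-free set therefore either contains a two-sided item or has survival probability below $\mu$.

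At most $r$ petals of a sunflower contain two-sided items. To see this, flip one item in every petal, choosing a two-sided item where possible. Each chosen two-sided item is still movable, and restoring it changes $f$. Now choose $m_0$ with $\mu_{m_0}>\mu$. Then (5) holds with $m=m_0+r$, independently of $f$ and $x$.

For real $z\in[0,1)$, the value $T_zf(x)$ is the expectation of $g(E)$ when each item is included in $E$ independently with probability

$$\pi_i(z)=1-(1-\sigma_i(x_i))\big(1-(1-z)^{a_i}\big).$$

The same polynomial in the $\pi_i(z)$ gives $T_zf(x)$ for complex $z$. For one-sided items, $\pi_i(z)=(1-z)^{a_i}$.

Let $b_k$ be the coefficient of $z^k$ in $T_zf(x)$, where $k\ge1$. Since $\pi_i(0)=1$, it depends only on the values $g(V\setminus A)$ with $|A|\le k$. By Proposition 1(b), we may fix all but $3rk^{2r+1}$ elements to be present without changing $b_k$. The restricted function is still $r$-stable and satisfies (5). Theorem 2, with $\varepsilon=1/(4r+2)$, gives it a decision tree of depth $D\le C\sqrt k$.

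A reachable leaf fixes the presence or absence of at most $rD$ elements. On the remaining elements, it forbids a family $\mathcal G$ of subsets of free sets. Its probability is therefore $h_{\mathcal G}(z)$ times at most $rD$ factors of the form $\pi_i(z)$ or $1-\pi_i(z)$.

For $|z|\le\rho$, Proposition 4 gives $|h_{\mathcal G}(z)|\le h_{\mathcal G}(\rho)$. By (1), movable items satisfy $c\le\lambda_i\le1-c$ and $1-\sigma_i(x_i)\ge c$. Thus some $R=R(c,\mu,\rho)\ge1$ satisfies

$$|\pi_i(z)|\le R\,\pi_i(\rho),\qquad |1-\pi_i(z)|\le R\,(1-\pi_i(\rho)).$$

The leaf probabilities at $\rho$ sum to 1, so their absolute values at $z$ sum to at most $R^{rD}$. Cauchy's estimate gives

$$|b_k|\le R^{rC\sqrt k}\rho^{-k}.$$

Summing the series proves a uniform bound on every smaller disc. Since $\rho<1$ was arbitrary, the proposition follows. ∎

### 6.2 The upper bound

If $\mu^*>1/2$, choose $\mu\in(1/2,\mu^*)$. Then $|1-1/\mu|<1$, so Proposition 5 bounds the unbiased estimator uniformly. Averaging it over $O(\delta^{-2})$ records suffices.

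Now suppose $\mu^*\le1/2$. Fix $\gamma>1/\mu^*-1$, and choose $\mu<\mu^*$ with $\gamma>1/\mu-1$. By (2) and Proposition 5, $T_zf(x)$ has an unbiased estimator whenever $z$ lies in

$$\mathcal D=\{z:|z-(1-\mu)|<\mu\}.$$

These estimators are uniformly bounded on compact subsets of $\mathcal D$. We extrapolate from $\mathcal D$ to $z=0$.

For $\beta\in(0,1)$, let $\psi(\zeta)=(\beta+\zeta)/(1+\beta\zeta)$. This map preserves the unit disc and sends $-\beta$ to 0. It sends the circle $|\zeta|=\beta^\gamma$ to the circle with diameter $[\psi(-\beta^\gamma),\psi(\beta^\gamma)]$. As $\beta\to1$,

$$\frac{1-\psi(-\beta^\gamma)}{1+\psi(-\beta^\gamma)}=\frac{(1-\beta)(1+\beta^\gamma)}{(1+\beta)(1-\beta^\gamma)}\longrightarrow\frac1\gamma<\frac{\mu}{1-\mu}.$$

We can therefore fix $\beta$ with $\psi(-\beta^\gamma)>1-2\mu$. The image circle then lies in $\mathcal D$.

Write $T_{\psi(\zeta)}f(x)=\sum_kc_k(x)\zeta^k$. Cauchy's formula on $|\zeta|=\beta^\gamma$ gives unbiased estimators $\hat c_k(Y)$ of $c_k(x)$ with $|\hat c_k|\le C\beta^{-\gamma k}$. For any fixed $\varepsilon\in(0,1)$, Cauchy's estimate on $|\zeta|=\beta^\varepsilon$ gives $|c_k(x)|\le C\beta^{-\varepsilon k}$. Define

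$$\phi(Y)=\operatorname{Re}\sum_{k\le K}\hat c_k(Y)(-\beta)^k.$$

Since $f(x)=\sum_kc_k(x)(-\beta)^k$ and $\gamma>1$,

$$|\mathbb E\phi(Y)-f(x)|\le C\beta^{(1-\varepsilon)K},\qquad |\phi|\le C\beta^{-(\gamma-1)K}.$$

Take the least $K$ that makes the bias bound at most $\delta/2$. By Chebyshev's inequality, it suffices to average $\phi$ over

$$O\big(\delta^{-2-2(\gamma-1)/(1-\varepsilon)}\big)$$

records. Letting $\varepsilon\to0$ and $\gamma\to1/\mu^*-1$ proves the upper bound in Theorem 1(b).

### 6.3 The lower bounds

Suppose $x$ has $m$ sensitive movable items. Compare $x$ with the record obtained by flipping one of these items uniformly at random. The two cases have opposite query values. After randomization, their likelihood ratio is $1+m^{-1}\sum_i\xi_i$. Under $x$, the $\xi_i$ are independent and centered, and (1) gives $|\xi_i|\le1/c$. The total variation distance is thus at most $1/(c\sqrt m)$. Letting $m\to\infty$ proves Theorem 1(a).

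Any nonconstant query includes the problem of estimating a coin's bias, so $N(\mathcal F,\delta)=\Omega(\delta^{-2})$. The remaining lower bound is proved in Appendix D.

**Proposition 6** *If $\mathcal F$ satisfies (1), has bounded sensitivity, and has $\mu^*<1/2$, then $N(\mathcal F,\delta)\ge\delta^{-2(1/\mu^*-1)+o(1)}$.*

This proves Theorem 1(b). When $\mu^*<1/2$, the exponent exceeds 2, so the unbiased estimator cannot have uniformly bounded variance. Together with Section 6.2, this proves part (c). ∎

## 7 Selecting the Randomization Factors

Suppose the items fall into finitely many privacy classes, with common factors within each class. Fix which values are randomized in each class. Sensitivity and sunflowers then do not depend on the numerical factors.

The *profile* $\tau$ of a petal of one-sided items records the number $\tau_l$ of its items in class $l$. Let $\mathcal T$ be the set of profiles $\tau$ for which $\mathcal F$ has arbitrarily large sunflowers whose petals all have profile $\tau$.

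**Corollary 1** *In this setting, under the hypotheses of Theorem 1(b), $\mathcal T$ is finite. For $\gamma\ge1$, the sample exponent is at most $2\gamma$ if and only if*

$$\sum_l\tau_l\ln(1/\lambda_l)\le\ln(1+\gamma)\qquad\text{for all }\tau\in\mathcal T.$$

*Proof.* Petals have at most $r$ items, and at most $r$ petals of a sunflower contain two-sided items. By the pigeonhole principle, $\mu^*=\min_{\tau\in\mathcal T}\prod_l\lambda_l^{\tau_l}$, with value 1 if $\mathcal T$ is empty. Apply Theorem 1. ∎

The numerical factors of two-sided classes never affect the exponent. If every randomized item is two-sided, as in the symmetric model of [20], then $N(\mathcal F,\delta)$ is either $\Theta(\delta^{-2})$ or infinite.

Table 1 illustrates the case where present items are hidden at random and absent items stay absent. A *rule list* outputs the label of the first listed itemset contained in the record, or a default label. Its sensitive items lie in that itemset, so every petal lies inside one rule. Lists of disjoint rules show that whole rules can be petals. A threshold query is symmetric, so its sunflowers with at least two petals have only singleton petals.

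Table 1: Exact sample exponents when present items are hidden

| Family | Factors of present items | $\mu^*$ | Exponent |
|---|---|---|---|
| Itemsets of a fixed size $k$ | all 0.7 | 1 | 2 |
| At least $k$ items of a given set, $k$ fixed | all 0.7 | 0.7 | 2 |
| Rule lists with three items per rule | 0.7, 0.7, 0.7 in each rule | 0.343 | 3.83… |
| The same | 0.7, 0.8, 0.8 in each rule | 0.448 | 2.46… |
| The same | 0.7, 0.9, 0.9 in each rule | 0.567 | 2 |

Non-uniform factors can thus improve the exponent itself, while the most sensitive items keep the same factor.

The exponents also survive the addition of a bounded expected number of fake items. More generally, follow the randomization with further independent flips. Suppose the two extra flip probabilities of item $i$ sum to $e_i\le1/2$, and that $\sum_ie_i\le A$ throughout the family. The inverse of this extra operator increases sup norms by at most $\prod_i(1+e_i)/(1-e_i)\le e^{3A}$. Applying it to our per-record estimators preserves the upper bounds. The lower bounds persist because the miner could add these flips itself.

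## 8 Conclusion and Future Direction

Under assumption (1), sensitivity decides whether a family of queries can be estimated with a sample size independent of the number of items. When it can, the survival probability of repeatable petals gives the exact exponent. Unbiased estimation attains the optimal rate above the threshold $1/2$ and has unbounded variance below it.

Several questions remain. Our constants depend on the family and are large, partly because of Ramsey's theorem. We make no claim about running time. The theorem also does not cover flip probabilities that tend to zero while their sum over the items grows without bound.

## Appendix

## A Proof for Proposition 1

(a) Delete the elements at independent exponential times of rate 1, stopping at time $\ln(1/\theta)$. At every moment, deletions that change $F$ have total rate at most $s$. None occurs with probability at least $\theta^s$.

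(b) Let $X$ consist of the elements $i\in E$ such that

$$F(E\setminus A)\ne F(E\setminus(A\cup\{i\}))$$

for some $A\subseteq E\setminus\{i\}$ with $|A|<k$. Restoring deleted elements outside $X$ one at a time proves the stated identity.

To bound $|X|$, form $E'$ with $\theta=1/k$. Fix $i\in X$ and a corresponding set $A$. With probability at least $1/(ek)$, the set $E'$ contains $i$ and avoids $A$. Condition on this event and apply (a) to the $2s$-stable function

$$S\mapsto\big(F(S),F(S\cup\{i\})\big)$$

on subsets of $E\setminus(A\cup\{i\})$. It follows that deleting $i$ changes $F(E')$ with probability at least $k^{-2s-1}/e$. These probabilities sum to at most $s$, so $|X|\le esk^{2s+1}$.

(c) The sets of elements lost by omitting different $B_j$ are disjoint and small. Apply (b) to the full union with $k=r$. Every omission that changes $g$ loses an element of $X$, so there are at most $b$ such omissions. Exchangeability gives (4). ∎

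## B Proof for Proposition 2

We may assume that $n$ is large in terms of $r$ and $\varepsilon$. Put

$$J=\Big\lfloor\frac{\varepsilon\log_2n}{2b+2}\Big\rfloor,\qquad t=2^{(2b+2)J}\le n^\varepsilon,\qquad\theta_0=2^{-J}.$$

Let $w$ be a distribution on the small subsets of $E$. Take $t$ independent *slots* $\xi_1,\dots,\xi_t$. Each holds a draw from $w$ with probability $\theta$ and is empty otherwise. For a small set $B\subseteq E$, let $F_B(\xi)$ indicate that $B$ upsets $\bigcup_j\xi_j$, and put $\alpha_B(\theta)=\mathbb EF_B$.

**Choosing $w$.** By (4), $\sum_Bw_B\alpha_B(\theta_0)\le b/(t\theta_0)$. The vector $\alpha(\theta_0)$ depends continuously on $w$. Apply Brouwer's theorem to the map sending $w$ to the Euclidean projection of $w+\alpha(\theta_0)$ onto the simplex. At a fixed point, each $\alpha_B(\theta_0)$ is at most the $w$-average of these values. Fix such a $w$.

For fixed slot contents, $F_B$ is a $2b$-stable function of the set of slots retained, by Proposition 1(c). Proposition 1(a) gives $\alpha_B(\theta_0)\ge(\theta_0/\theta)^{2b}\alpha_B(\theta)$ for $\theta\ge\theta_0$. Therefore

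$$\alpha_B(\theta)\le b\,2^{-J}\qquad\text{for all small }B\subseteq E\text{ and }\theta\in[\theta_0,1]. \tag{6}$$

**Improving the bound.** Fix $B$, a value $\theta\in[\theta_0,1/2]$, and an integer $d\ge1$. Write $F=F_B$. Below, $C_d$ denotes constants depending only on $d$ and $r$.

We use the Efron–Stein decomposition [17, Chapter 8]. Its components are

$$F^I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[F\mid\xi_{I'}],$$

and they satisfy

$$\mathbb EF^2=\sum_I\mathbb E(F^I)^2,\qquad\sum_I|I|\,\mathbb E(F^I)^2=\sum_j\mathbb E\operatorname{Var}_jF.$$

Here $\operatorname{Var}_j$ is the variance over slot $j$ with the others fixed.

First we bound the low-order components pointwise. Fix at most $d$ slots, with union $P$, and let $S$ be the union of the others. If $F=1$, then $P$ or $P\cup B$ upsets $S$. By (3), some small $B'\subseteq P\cup B$ upsets $S$. There are at most $2^{r(d+1)}$ choices of $B'$. Each upsets $S$ with probability at most $2^d\alpha_{B'}(\theta)$, since unconditioned slots in the fixed positions are all empty with probability at least $2^{-d}$. By (6),

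$$|F^I|\le C_d2^{-J}\qquad(|I|\le d). \tag{7}$$

Next, let $\mathcal N_d$ be the event that emptying at most $d$ slots makes $F=1$. Retain each slot independently with probability $1/2$. On $\mathcal N_d$, a chosen witnessing set of slots is emptied with probability at least $2^{-d}$. Given this, Proposition 1(a) shows that the final value is 1 with probability at least $2^{-2b}$. Thus

$$\Pr[\mathcal N_d]\le2^{d+2b}\alpha_B(\theta/2). \tag{8}$$

Define

$$\Delta_IF=\sum_{I'\subseteq I}(-1)^{|I'|}F(\xi\text{ with the slots in }I'\text{ emptied}).$$

Every term with $I'\ne\emptyset$ is independent of some slot in $I$, so its $I$-component vanishes. Hence $F^I=(\Delta_IF)^I$ and $\mathbb E|F^I|\le2^{|I|}\mathbb E|\Delta_IF|$.

For $|I|\le d$, the difference $\Delta_IF$ vanishes outside $\mathcal N_d$. For each $\xi$, it also vanishes unless $I$ lies in the set of at most $C_d$ slots given by Proposition 1(b). Combining these facts with (7) and (8),

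$$\sum_{|I|\le d}\mathbb E(F^I)^2\le C_d2^{-J}\alpha_B(\theta/2).$$

For the remaining components,

$$\sum_{|I|>d}\mathbb E(F^I)^2\le\frac1d\sum_j\mathbb E(\Delta_{\{j\}}F)^2\le\frac{2b}{d}\Pr[\mathcal N_1]\le\frac{b\,2^{2b+2}}d\,\alpha_B(\theta/2).$$

Since $F^2=F$, we conclude that

$$\alpha_B(\theta)\le\Big(C_d2^{-J}+\frac{b\,2^{2b+2}}d\Big)\alpha_B(\theta/2). \tag{9}$$

**Finding the certificate.** Put $\eta=2^{-(2b+2)(r+1)/\varepsilon}$. Choose $d$, and then $n$, large enough that the coefficient in (9) is at most $\eta$. Applying (9) at $\theta=2^{-1},\dots,2^{-J}$ gives

$$\alpha_B(1/2)\le\eta^J\le\eta^{-1}n^{-r-1}.$$

There are at most $(n+1)^r$ small sets. For large $n$, some outcome therefore has a union $U$ that no small subset of $E$ upsets. By (3), $g$ is constant on the sets between $U$ and $E$. Finally, $|U|\le rt\le rn^\varepsilon$. ∎

## C Proof for Proposition 3

By Ramsey's theorem, choose $M=M(r,m)$ so that every Boolean function on the subsets of $\{1,\dots,M\}$ depends only on cardinality within some set of size $m+r$.

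For $0\le\ell\le r$, define

$$\epsilon_\ell=\max_{|Z|\le(r-\ell)rM}\Pr[\text{some subset of }B\setminus H\text{ of size at most }\ell\text{ upsets }S\cup Z].$$

The maximum is over fixed sets $Z$. We have $\epsilon_0=0$, and $\epsilon_r$ bounds the probability in the proposition. It suffices to prove

$$\epsilon_\ell\le C(t^{-1}+\epsilon_{\ell-1})^{1/M}, \tag{10}$$

since iteration then gives $\kappa=M^{-r}$.

Fix $\ell\ge1$ and an admissible $Z$, and let $P$ be an independent piece. By (4), the probability that $P$ is free and upsets $S\cup Z$ is at most $b/t$. Let $\pi$ be the probability that $P$ is non-free, has size at most $\ell$, and upsets $S\cup Z$. The probability in the definition of $\epsilon_\ell$ is at most $2^r(b/t+\pi)$.

Draw independent pieces $P_1,\dots,P_M$. By Jensen's inequality over $S$, they all have these three properties with probability at least $\pi^M$. Consider two exceptional events.

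- Some $P_j$ meets $S\cup Z$ or another piece. Pieces avoid $H$, and every other element belongs to a piece with probability below $t^{-2}$. Since $|S\setminus H|\le rt$, this event has probability at most $C/t$.

- For some $j$ and $T\subseteq\bigcup_{l\ne j}P_l$, a subset of $P_j$ of size below $\ell$ upsets $S\cup Z\cup T$. After conditioning on the other pieces, $Z\cup T$ is admissible for $\epsilon_{\ell-1}$. This event therefore has probability at most $M2^{rM}\epsilon_{\ell-1}$.

Suppose all pieces have the three properties and neither exceptional event occurs. For $T\subseteq\bigcup_jP_j$, incomplete pieces can be removed from $T$ one at a time without changing $g(S\cup Z\cup T)$. This value is therefore a function $G$ of the set of complete pieces. The function $G$ is $r$-stable, and $G(\{j\})\ne G(\emptyset)$ for every $j$.

Pass to $m+r$ pieces on which $G$ depends only on cardinality. Let $k$ be the largest cardinality at which its value differs from that at $k-1$. Then $1\le k\le r$, by stability. Add $k-1$ of these pieces to $S\cup Z$. Any $m$ of the others are now the petals of a sunflower, and all are non-free. This contradicts (5).

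Hence $\pi^M\le C(t^{-1}+\epsilon_{\ell-1})$, which proves (10). ∎

## D Proof for Proposition 6

We use the following result [18, Theorem 1]. Samples are drawn from an unknown distribution on $\{0,1\}^d$, and each bit is independently erased with probability $1-\mu>1/2$. For $\delta<1/e$ and sufficiently large $d$, estimating the probability of the zero string with mean squared error at most $\delta^2$ requires at least

$$c_0\big(e\delta\log(1/\delta)\big)^{-2(1/\mu-1)} \tag{11}$$

samples, where $c_0>0$ is universal.

The family $\mathcal F$ has arbitrarily large sunflowers whose survival probabilities are all at most $\mu^*+o(1)$. Drop the at most $r$ petals containing two-sided items. Each remaining petal has a vector of factors in $[c,1-c]^k$ for some $k\le r$.

By the pigeonhole principle and compactness, there is one such vector, with product $\mu\le\mu^*$, that has the following property. For every $m$, the family has $m$-petal sunflowers whose vectors are all arbitrarily close to it. For fixed $m$ and sample size, replacing these vectors by their limit changes the law of the observations by arbitrarily little. We may therefore treat all petals as having this vector.

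Given $u\in\{0,\dots,d\}$ and $m\ge d$, form a random record from the sunflower's base record $x$. Leave $u$ uniformly chosen petals intact, and flip one uniformly chosen item in each other petal. The query differs from $f(x)$ exactly when $u=0$.

Let $Q$ be the law of a petal with one item flipped, after randomization. Let $Q^*$ be the law of an intact petal after randomization, conditioned on not surviving. Both laws are supported on patterns with at least one flip, and $Q$ gives every such pattern positive probability. Hence

$$Q=\eta Q^*+(1-\eta)Q'$$

for some $\eta\in(0,1)$ and distribution $Q'$.

The number of intact petals after randomization is $j\sim\operatorname{Bin}(u,\mu)$. Given $j$, the remaining petals occupy uniformly random positions. Of these,

$$u-j+\operatorname{Bin}(m-u,\eta)$$

are drawn from $Q^*$, and the others are drawn from $Q'$. As $m\to\infty$, the total variation distance between this count and $\operatorname{Bin}(m-j,\eta)$ tends to zero, uniformly over $j\le u\le d$. The items outside the petals have a known law independent of $u$. The whole randomized record can therefore be simulated from $j$, with arbitrarily small error.

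Now let $u$ be the Hamming weight of a string in the erasure problem. Its number of unerased ones has law $\operatorname{Bin}(u,\mu)$. Taking $m$ large, an estimator for $\mathcal F$ estimates the probability of the zero string within $\delta$, with probability at least $3/5$, from $N(\mathcal F,\delta)$ samples. The median of $O(\log(1/\delta))$ repetitions, clipped to $[0,1]$, has mean squared error at most $4\delta^2$.

Applying (11) with $2\delta$, and using $\mu\le\mu^*$, proves the proposition. ∎
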